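# An Inverse-Ackermann Lower Bound for Solving Sign-Solvable Linear Complementarity Problems by Row Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear complementarity problem (LCP) is *sign-solvable* if the signs of its data determine the sign patterns of its solutions. For such a problem of order $n$, with $\gamma$ nonzero coefficients and nonzero diagonals, Kakimura found the signs of a solution in $\mathrm O(\gamma)$ time and left its values to Gaussian elimination. We show that the linear bound cannot be extended to the values if they are computed by row operations. For $4n\le\gamma\le n^2$, we construct a sign-solvable pattern on which every such method needs $\Omega(\gamma\,\alpha(\gamma,n))$ operations, for every choice of the magnitudes. Here $\alpha$ is the inverse Ackermann function. A correspondence with reducible flow graphs shows that this bound is tight for sign-solvable LCPs with nonzero diagonals. It also lowers the time for recognizing these LCPs from $\mathrm O(n^2)$ to $\mathrm O(\gamma)$.

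## 1 Introduction

A real matrix $A$ of order $n$ and a real vector $b$ define the linear complementarity problem

$$
\mathrm{LCP}(A,b):\qquad \text{find } (w,z)\ \text{ such that }\ w=Az+b,\quad w^{\mathrm T}z=0,\quad w\ge0,\quad z\ge0 .
$$

Write $\mathcal Q(A)$ for the set of matrices whose entries have the same signs as those of $A$. The problem is *sign-solvable* if replacing $A$ and $b$ by members of $\mathcal Q(A)$ and $\mathcal Q(b)$ never changes the set of sign patterns of its solutions. It has *nonzero diagonals* if no diagonal entry of $A$ vanishes. General references are [5] for LCPs and [3] for qualitative matrix theory.

Kakimura [7] introduced sign-solvable LCPs and characterized those with nonzero diagonals. Let $\gamma$ count the nonzero entries of $A$ and $b$. His algorithm tests sign-solvability in $\mathrm O(n^2)$ time, using Klee's algorithm for S-matrices [8]. It finds the sign pattern of a solution in $\mathrm O(\gamma)$ time. The solution itself is then obtained from a linear system by Gaussian elimination. This paper asks whether the test and the elimination can also be done in linear time.

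For the test, the answer is yes. We show that the matrices in Kakimura's characterization correspond to the *reducible flow graphs* of program analysis [6]. Sign-solvability of an LCP with nonzero diagonals can therefore be read off a dominator tree in $\mathrm O(\gamma)$ time.

For the elimination, the answer is no, and this is our main result. We allow any method that repeatedly forms linear combinations of the equations it already has. The method may use arbitrary multipliers, keep any number of equations, and exploit cancellation. Each combination is charged only the number of distinct variables in it. For $4n\le\gamma\le n^2$, we construct a sign-solvable pattern on which the total charge is $\Omega(\gamma\,\alpha(\gamma,n))$ for *every* matrix in the qualitative class. The same bound follows for the fill of Gaussian elimination under any pivot order. We make no claim about algorithms that change variables or use arithmetic in other ways.

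The bound is tight. Tarjan [13] showed that path problems on reducible flow graphs, including linear systems, can be solved in $\mathrm O(\gamma\,\alpha(\gamma,n))$ time. Given the correspondence above, the upper bound is essentially his. We give a direct version by path compression in order to check that it lies within our model.

The closest earlier lower bounds are those of Tarjan for monotone networks [11] and for set union on pointer machines [12], and that of Chazelle and Rosenberg for partial sums in semigroups [4]. The double recursion in our construction is modeled on theirs. Their models either exclude subtraction or prescribe the order in which information becomes available. Elimination has neither restriction: all equations are present from the start, and they may cancel one another. The new part of our proof separates the derived equations by size, and shows that a cheap elimination must nevertheless respect a bottom-up order on most of the instance.

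We now fix notation. The rows and columns of $A$ are indexed by $N$, and the columns of $M=(m_{vu})=(A\ b)$ by $N\cup\{g\}$. Row $v$ of $A$ is denoted by $A_v$. For a vector $e$ and $X\subseteq N$, we write $|e|$ for the size of the support of $e$, $e[X]$ for the restriction to $X$, and $e(X)$ for the sum of the entries in $X$.

A matrix is *row-mixed* if each row contains both signs. The matrix $M$ is *totally sign-nonsingular* if no determinant of order $|N|$ in $M$ has two expansion terms of opposite signs.

Put $F_0(x)=x+1$, and let $F_{k+1}(x)$ be the result of applying $F_k$ to $x$ a total of $x+1$ times. For $\gamma\ge n$, define

$$
\alpha(\gamma,n)=\min\{k\ge1\mid F_k(\lfloor\gamma/n\rfloor)>n\}.
$$

This agrees with the function in [10] up to an additive constant. Running times refer to a random access machine with unit-cost arithmetic, with $M$ given as a list of its nonzero entries.

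Section 2 establishes the correspondence with flow graphs. Section 3 proves the lower bound. Section 4 gives the linear-time test and the matching upper bound.

## 2 Totally Sign-Nonsingular Matrices and Reducible Flow Graphs

We use two results of Kakimura.

**Lemma 2.1** (Kakimura [7, Corollaries 3.6 and 2.4]). *Let $A$ have nonzero diagonals, and let $M=(A\ b)$ be row-mixed. Then sign-solvability of $\mathrm{LCP}(A,b)$ is equivalent to total sign-nonsingularity of $M$. If these conditions hold and the diagonal of $A$ is positive, the solution is unique.*

For such a matrix $M$, let $D(M)$ be the digraph on $N\cup\{g\}$ with an arc $(u,v)$ whenever $u\ne v$ and $m_{vu}\neq0$. The arc is *forward* if $m_{vu}m_{vv}<0$, and *backward* otherwise. Since $M$ is row-mixed, a forward arc enters each vertex of $N$. Paths and cycles are directed and simple. A vertex $v$ *dominates* $u$ if every path from $g$ to $u$ contains $v$. Consider the following conditions.

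- **(R1)** No cycle consists of forward arcs only.
- **(R2)** The head of every backward arc dominates its tail.

Under (R1), every vertex is reachable from $g$ by forward arcs. The existence of such a partition of the arcs is a standard characterization of reducible flow graphs [6]. The proof below starts from the cycle and path criterion of Bassett, Maybee, and Quirk [2].

**Theorem 2.2.** *Let $A$ have nonzero diagonals, and let $M=(A\ b)$ be row-mixed. Then $M$ is totally sign-nonsingular if and only if $D(M)$ satisfies* (R1) *and* (R2). *In this case $A$ is nonsingular and $-A^{-1}b>0$.*

*Proof.* After negating some rows, we may assume that the diagonal is positive. For a path or a cycle, let $\beta$ be its number of backward arcs. The nonzero terms of $\det A$ correspond to families of disjoint cycles, and each cycle contributes the sign $(-1)^{\beta+1}$. Let $A^v$ be $A$ with column $v$ replaced by $-b$. A nonzero term of $\det A^v$ corresponds to a path from $g$ to $v$ together with disjoint cycles that avoid it. The path contributes the sign $(-1)^\beta$. Hence $M$ is totally sign-nonsingular exactly when every cycle has odd $\beta$ and, for each $v$, all paths from $g$ to $v$ have the same parity of $\beta$.

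Suppose that these parity conditions hold. The first gives (R1). Every vertex is then reached by a forward path, so all paths from $g$ have even $\beta$. If a backward arc $(u,v)$ violated (R2), we could append it to a path from $g$ to $u$ that avoids $v$. This would give a path with odd $\beta$.

Conversely, assume (R1) and (R2). A path from $g$ has no backward arc, since it would visit the head of that arc twice. A cycle $C$ has a backward arc $(u,v)$ by (R1). The head $v$ dominates every vertex of $C$, since a path from $g$ to $C$ avoiding $v$ could be continued along $C$ to $u$. Two distinct reachable vertices cannot dominate each other, so $C$ has exactly one backward arc. Thus the parity conditions hold.

In this case all nonzero terms of $\det A$ and $\det A^v$ are positive, and each determinant has such a term. Cramer's rule gives the last assertion. □

For example, the pattern

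$$
M=\begin{pmatrix}+&0&+&-\\-&+&+&0\\0&-&+&0\end{pmatrix}
$$

has the forward path $g,1,2,3$ and the backward arcs $(3,1)$ and $(3,2)$. Its LCP is sign-solvable. Making $m_{31}$ negative adds a forward arc that bypasses vertex $2$, and sign-solvability is lost.

## 3 Lower Bound for Sign-Solvable LCPs with Nonzero Diagonals

### 3.1 Elimination Schemes

An *elimination scheme* for a nonsingular matrix $A$ is a finite sequence $e_1,e_2,\dots$ of row vectors in $\mathbb R^N$ with the following properties.

- The first $|N|$ vectors are the rows of $A$.
- Each later vector $e_\nu$ is a linear combination of a specified set of earlier vectors. These are the *inputs* of *step* $\nu$, and $e_\nu$ is its *result*.
- For every $v\in N$, some $e_\nu$ has support $\{v\}$.

Applying the same combinations to $b$ solves $Az+b=0$. Let $S_\nu$ be the union of the supports of the inputs of step $\nu$. The *cost* of the scheme is $\sum_\nu|S_\nu|$, summed over all steps. The scheme may depend on the numerical entries of $A$, and nothing is charged for finding it.

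**Theorem 3.1.** *Let $n$ and $\gamma$ be positive integers with $4n\le\gamma\le n^2$. There is a sign-solvable $\mathrm{LCP}(A,b)$ with positive diagonals, of order at most $n$ and with at most $\gamma$ nonzero coefficients, that has the following properties.*

- *Its unique solution has $w=0$ and $z>0$.*
- *For every $\tilde A\in\mathcal Q(A)$, every elimination scheme for $\tilde A$ has cost at least $\gamma\,\alpha(\gamma,n)/840$.*

We construct the pattern in Section 3.2 and bound the cost in Section 3.3.

### 3.2 Construction

Fix positive integers $t$ and $s$, and put

$$
\rho_0=8ts,\qquad \rho_j=\rho_{j-1}^{\,\rho_{j-1}+1}\quad(j\ge1).
$$

The index set $N$ will be a forest of one or more rooted trees. Leaves have level $0$, and roots have a level $L$ determined below. A vertex of level $j\ge1$ has $\rho_j/\rho_{j-1}$ children, all of level $j-1$. It thus has $\rho_j/\rho_i$ descendants of level $i$. We write $u\prec v$ if $u$ is a proper descendant of $v$, and put $T_v=\{u\mid u\preceq v\}$. The number of leaves is denoted by $\lambda$.

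A *chord* is a pair $(u,q)$ with $u\prec q$; its *tail* is $u$ and its *head* is $q$. For $i\ge0$ and $p,r\ge0$ not both zero, we define a system of chords $C(p,r,i)$ and its *top level* $\ell(p,r,i)>i$. All its tails have level $i$. Each vertex of level $i$ is the tail of exactly $r$ chords, whose heads are distinct and have level at most $\ell(p,r,i)$. The recursion also attaches triples of vertices, called *windows*, to the chords.

- **(C1)** If $p=0$, the top level is $i+r$. Each vertex of level $i$ is joined to its ancestors of levels $i+1,\dots,i+r$. There are no windows.
- **(C2)** If $r=0$, the top level is $i+1$, and there are no chords.
- **(C3)** If $p,r\ge1$, let $j=\ell(p,r-1,i)$. Take the *lower part* $C(p,r-1,i)$ together with the *upper part* $C(p-1,\rho_j/\rho_i,j)$. The top level is that of the upper part. Each vertex $v$ of level $j$ is the tail of $\rho_j/\rho_i$ chords of the upper part. Move these tails to the descendants of $v$ of level $i$, one to each. A chord with head $q$ whose tail moves from $v$ to $y$ keeps its old windows and receives the new window $(y,v,q)$.

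The top levels depend only on the numbers $\rho_j$. We may therefore set $L=\ell(t,s,0)$. From now on, chords and windows are those of $C(t,s,0)$. A window $(y,v,q)$ *covers* the vertices $x$ with $y\prec x\preceq v$.

**Lemma 3.2.** *The chords and windows have the following properties.*

1. *Each chord $(u,q)$ has $t$ windows $(y,v,q)$, and they satisfy $u\preceq y\prec v\prec q$. There are $ts\lambda$ distinct windows in all.*
2. *For a nonroot vertex $c$, the number of chords from $T_c$ to the parent of $c$ depends only on the level of $c$.*
3. *If $(y,v,q)$ is a window, no chord has its tail in $T_y$ and a head $x$ with $v\prec x\prec q$.*
4. *Let $(y,v,q)$ and $(y',v',q')$ be distinct windows that cover a common vertex, with $v'\preceq v$. If $v'=v$, then $T_y\cap T_{y'}=\emptyset$ and $q\neq q'$. If $v'\prec v$, then $y\prec q'\preceq v$.*

*Proof.* Each system occurring in the recursion occupies the interval of levels from $i$ to its top level $\ell$. Rule (C3) splits this interval at an interior level $j$ into the intervals of the two parts. Hence different applications of (C3) split at different levels. Moreover, the chords that come from a given system are exactly those whose heads have level in $(i,\ell]$.

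By induction, every chord of $C(p,r,i)$ has $p$ windows. Windows with the same middle vertex $v$ arise in the same application of (C3). They have distinct heads, and their first vertices are distinct and of equal level. This proves (1) and the case $v'=v$ of (4).

Property (2) holds for the chords created by (C1) and (C2), and moving tails to descendants preserves it.

For the rest, let $i$ and $j$ be the levels of $y$ and $v$, and consider the application of (C3) that creates $(y,v,q)$. A chord as in (3) would come from its upper part, and its tail would have been moved to $y$. Only one tail is moved to $y$, and that chord has head $q$. This proves (3).

Finally, suppose that $v'\prec v$ in (4). The common covered vertex shows that $y\prec v'$, so the level of $v'$ lies strictly between $i$ and $j$. The second window is therefore created within the lower part. Thus $q'$ has level at most $j$, which gives $y\prec v'\prec q'\preceq v$. □

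**Lemma 3.3.** *Each tree of the forest has at most $F_{t+5}(s)$ vertices.*

*Proof.* Since $F_2(x)=2^{x+1}(x+1)-1$, we have $x^{x+1}\le F_2(F_2(x))\le F_3(x)$ for $x\ge1$. Hence $\rho_{j+1}\le F_3(\rho_j)$. We show by induction on $p$ that

$$
\rho_{\ell(p,r,i)}\le F_{p+4}(\rho_i)\qquad\text{whenever } r\le\rho_i .
$$

For $p=0$, the left side is bounded by $r$ applications of $F_3$ to $\rho_i$, which suffices. For $p\ge1$, we have $\rho_{\ell(p,0,i)}\le F_{p+3}(\rho_i)$. The induction hypothesis for the upper part gives $\rho_{\ell(p,r,i)}\le F_{p+3}(\rho_{\ell(p,r-1,i)})$. Thus the left side is bounded by $r+1\le\rho_i+1$ applications of $F_{p+3}$ to $\rho_i$, as required.

A tree has fewer than $2\rho_L/\rho_0\le F_{t+4}(8ts)$ vertices. Induction on $k$ gives $F_k(x)\ge2^kx$, so $8ts\le F_{t+4}(s)$. The lemma follows from $F_{t+4}(F_{t+4}(s))\le F_{t+5}(s)$. □

We now define the sign pattern of $M=(A\ b)$. Row $v$ is positive in column $v$, in the columns of the children of $v$, and in the columns of the tails of the chords with head $v$. It is negative in the column of the parent of $v$, or in column $g$ if $v$ is a root. All other entries are zero. There are at most $(s+3)|N|$ nonzero entries.

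The forward arcs of $D(M)$ lead from $g$ to the roots and from parents to children. Each backward arc leads from a vertex to one of its ancestors. The only arc entering $T_v$ from outside ends at $v$, so $v$ dominates every vertex of $T_v$. Hence (R1) and (R2) hold. By Lemma 2.1 and Theorem 2.2, the LCP is sign-solvable, and its unique solution has $w=0$ and $z>0$.

### 3.3 Lower Bound

**Theorem 3.4.** *For every matrix $(A\ b)$ with the sign pattern of Section 3.2, every elimination scheme for $A$ has cost at least $ts\lambda/6$.*

Fix a scheme of cost $W$. We may assume $W\le ts\lambda$. Multiplying each column of $A$ by the corresponding entry of $-A^{-1}b$ changes neither the signs nor any support in the scheme. We may therefore also assume $A\mathbf 1+b=0$.

If $x\prec v$, then $A_x$ is supported in $T_v$ and $b_x=0$. If $x$ and $v$ are incomparable, then $A_x$ vanishes on $T_v$. Consequently,

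$$
A_x(T_v)=0\quad\text{unless } v\preceq x. \tag{1}
$$

The first lemma finds size thresholds that the scheme seldom crosses downward.

**Lemma 3.5.** *For each $j=1,\dots,L$, there is an integer $\sigma_j$ with $\rho_{j-1}\le\sigma_j\le\rho_j/\rho_{j-1}$ such that the steps $\nu$ with $|e_\nu|\le\sigma_j<|S_\nu|$ satisfy $\sum|e_\nu|\le2W/\rho_{j-1}$.*

*Proof.* Put $R=\rho_{j-1}$, so that $\rho_j/\rho_{j-1}=R^R$. The intervals $(R^h,R^{h+1}]$ for $h=1,\dots,R$ are disjoint. For one of them, the steps with $|S_\nu|$ in that interval have total cost at most $W/R$. Take $\sigma_j=R^h$ for this $h$. These steps contribute at most $W/R$ to the sum. Every other step in the sum has $|e_\nu|\le|S_\nu|/R$, so those steps also contribute at most $W/R$. □

A step with $|e_\nu|\le\sigma_j<|S_\nu|$ is called a *$j$-drop*. The thresholds increase with $j$. The *class* of a vector $e$ is the number of indices $j$ with $\sigma_j<|e|$. A step whose result has class less than $j$, and which has an input of class at least $j$, is a $j$-drop.

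If $x$ has level $j$, then $|A_x|\le|T_x|+1\le\rho_j$. For $j\ge1$ we also have $|A_x|>\rho_j/\rho_{j-1}$. Hence **the class of $A_x$ equals the level of $x$.**

A vertex $v$ of level $j<L$ is *marked* if the result of some $(j+1)$-drop does not vanish on $T_v$. Roots are unmarked. Level $j$ has $8ts\lambda/\rho_j$ vertices, and at most $2W/\rho_j$ of them are marked by Lemma 3.5. We obtain two facts.

- **(M1)** At most a quarter of the vertices of each level are marked.
- **(M2)** Let $v$ be unmarked of level $j$. If the result of a step has class at most $j$ and does not vanish on $T_v$, then all its inputs have class at most $j$.

For a vertex $q$ of level $k\ge1$, let $\tau_q$ be the least index $\nu$ such that $e_\nu$ has class less than $k$ and $e_\nu(T_q)\ne0$. It exists because the scheme contains a vector with support $\{q\}$. By (1), it is the index of a step and not of an initial row. We call $e_\nu$ *early for $q$* if its class is less than $k$ and $\nu<\tau_q$. Such a vector has sum zero on $T_q$.

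For $k=1,\dots,L$, let $X_k$ be the union of the sets $S_\nu$ over the steps in which either the class of the result or the largest class of an input equals $k$. A step contributes to at most two of these unions, so

$$
\sum_{k=1}^L|X_k|\le2W. \tag{2}
$$

The next lemma supplies the bottom-up order mentioned in the introduction.

**Lemma 3.6.** *Let $q$ be unmarked of level $k\ge1$, and let $c$ be an unmarked child of $q$. Let $E$ be the set of vectors of the scheme that are early for $q$ and supported in $X_k$. Then $A_q[T_c]$ lies in the span of $\{f[T_c]\mid f\in E\}$.*

*Proof.* Let $\Lambda$ be the span of $\{f[T_q]\mid f\in E\}$. Each vector in $\Lambda$ has sum zero. We first show by induction on $\nu$ that

$$
e_\nu[T_q]\in\Lambda+\mathbb R\,A_q[T_q] \tag{3}
$$

whenever $e_\nu$ has class $k$ and $\nu<\tau_q$. This is clear if $e_\nu$ vanishes on $T_q$ or is the row $A_q$. Otherwise $e_\nu$ is the result of a step, since the other initial rows of class $k$ vanish on $T_q$. By (M2), the inputs have class at most $k$. Those of class $k$ satisfy (3) by induction. The others belong to $E$, because $S_\nu\subseteq X_k$. This proves (3).

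Now let $\tau=\tau_q$. By (M2), the inputs of step $\tau$ have class at most $k$. One of them has nonzero sum on $T_q$, and its class is $k$ by the minimality of $\tau$. Hence $S_\tau\subseteq X_k$, and step $\tau$ is a $k$-drop. Treating its inputs as before, we obtain

$$
e_\tau[T_q]=f+\mu A_q[T_q]\qquad\text{with } f\in\Lambda,\ \mu\in\mathbb R .
$$

Taking sums shows that $\mu\neq0$. Since $c$ is unmarked of level $k-1$, the result of a $k$-drop vanishes on $T_c$. Therefore $A_q[T_c]=-f[T_c]/\mu$. □

*Proof of Theorem 3.4.* Call a window $(y,v,q)$ *good* if both $q$ and the child $c$ of $q$ with $v\preceq c$ are unmarked. All windows of one chord have the same $q$ and $c$. By Lemma 3.2(2) and (M1), at most a quarter of the chords have a marked $q$, and at most a quarter have a marked $c$. Thus there are at least $ts\lambda/2$ good windows. We will show that there are at most $3W$.

A *branch vertex* of a set $X\subseteq N$ is the lowest common ancestor of two distinct elements of $X$ in the same tree. Every branch vertex arises from two elements that are consecutive when $X$ is listed in preorder. Hence $X$ has at most $|X|$ branch vertices. If $X$ meets both $T_y$ and $T_v\setminus T_y$, then the window $(y,v,q)$ covers a branch vertex of $X$.

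A vector $e$ *isolates* the window $(y,v,q)$ if $e(T_v)\neq0$ and $e$ vanishes on $T_v\setminus T_y$. We divide the good windows $(y,v,q)$ into two kinds, and write $k$ for the level of $q$.

*First kind: some vector that is early for $q$ isolates the window.* Let $e_\nu$ be the first such vector. We claim that it is not an initial row $A_x$. Otherwise (1) and the bound on its class give $v\preceq x\prec q$. The row $A_v$ is nonzero at $v\notin T_y$, so it does not isolate the window. If $v\prec x\prec q$, then $T_y$ contains no child of $x$, and by Lemma 3.2(3) it contains no tail of a chord with head $x$. Thus $A_x$ vanishes on $T_y$ and does not isolate the window either. This proves the claim.

By (M2) applied to $c$, all inputs of step $\nu$ are early for $q$. One of them has nonzero sum on $T_v$. By the choice of $\nu$ it does not isolate the window, so its support meets $T_v\setminus T_y$. The support of $e_\nu$ meets $T_y$. Hence the window covers a branch vertex $x$ of $S_\nu$. We charge the window to the pair $(\nu,x)$.

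Suppose that distinct windows $(y,v,q)$ and $(y',v',q')$ are charged to $(\nu,x)$. Both cover $x$, so we may assume $v'\preceq v$ and apply Lemma 3.2(4). If $v'=v$, then $T_y$ and $T_{y'}$ are disjoint, and $e_\nu$ cannot isolate both windows. If $v'\prec v$, then $T_y\subseteq T_{q'}\subseteq T_v$. Since $e_\nu$ isolates the first window,

$$
e_\nu(T_{q'})=e_\nu(T_v)\neq0 .
$$

This is impossible because $e_\nu$ is early for $q'$. Each pair is therefore charged at most once, and there are at most $\sum_\nu|S_\nu|=W$ windows of the first kind.

*Second kind: no vector that is early for $q$ isolates the window.* The row $A_q$ is nonnegative on $T_v$. It is positive at the tail $u\in T_y$ of the chord that carries the window. By Lemma 3.6, some vector of $E$ is nonzero at $u$, and some vector of $E$ has nonzero sum on $T_v$. The latter does not isolate the window, so its support meets $T_v\setminus T_y$. Hence the window covers a branch vertex $x$ of $X_k$. We charge it to $(k,x)$.

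Two windows charged to $(k,x)$ both cover $x$ and have the same head, namely the ancestor of $x$ of level $k$. By Lemma 3.2(4), distinct windows that cover a common vertex have distinct heads. So again each pair is charged at most once. By (2), there are at most $2W$ windows of the second kind.

We conclude that $ts\lambda/2\le3W$. □

It remains to choose the parameters.

*Proof of Theorem 3.1.* Write $\alpha=\alpha(\gamma,n)$. First suppose that $\alpha\ge7$. Put $t=\alpha-6$ and $s=\lfloor\gamma/n\rfloor-3$. Then $t\ge\alpha/7$, and $\gamma/n<s+4\le5s$. By Lemma 3.3, one tree has at most $F_{\alpha-1}(\lfloor\gamma/n\rfloor)\le n$ vertices. Take as many trees as fit into $n$ vertices. Then $|N|\ge n/2$ and $\lambda\ge n/4$, and there are at most $(s+3)n\le\gamma$ nonzero coefficients. By Theorem 3.4, every scheme has cost at least

$$
\frac16\cdot\frac{\alpha}{7}\cdot\frac{\gamma}{5n}\cdot\frac n4=\frac{\gamma\alpha}{840}.
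$$

Next suppose that $\alpha\le6$. Let $A$ be lower triangular of order $k=\lfloor\sqrt\gamma\rfloor$, with positive diagonal and negative entries below it, and let $b<0$. We have $4\le k\le n$, and there are $k(k+3)/2\le\gamma$ nonzero coefficients. Lemma 2.1 and Theorem 2.2 give sign-solvability and the first property.

Let column $v$ of $A$ have $h$ nonzero entries. In any scheme, the span of the vectors that vanish at $v$ grows from dimension $k-h$ to $k-1$. A step raises this dimension by at most one, and only if $v\in S_\nu$. Thus $v$ lies in at least $h-1$ of the sets $S_\nu$. Summing over $v$ shows that the cost is at least $k(k-1)/2\ge6(k+1)^2/25\ge\gamma\alpha/25$. □

We close the section by translating the bound into the usual measures of work. Adding a multiple of a row with $h$ nonzero entries to another row counts as $h$ *entry updates*.

**Corollary 3.7.** *Let $A$ be as in Theorem 3.1, and let $\tilde A\in\mathcal Q(A)$.*

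- *Every sequence of elementary row operations that reduces $\tilde A$ to one nonzero entry per row makes $\Omega(\gamma\,\alpha(\gamma,n))$ entry updates.*
- *In Gaussian elimination on $\tilde A$, with any choice of pivot rows and columns, $\Omega(\gamma\,\alpha(\gamma,n))$ positions are nonzero at some time.*

*Proof.* Suppose that $\omega$ entry updates are made. Scalings and interchanges of rows may be ignored. Cut the history of each row at the moments when it is added to another row. Each piece in which the row is modified becomes one step. Its inputs are the row at the start of the piece and the rows added during it. The set $S_\nu$ is covered by the supports of the added rows and of the result. The added rows contribute $\omega$ in total. Each result is either added to another row before it changes again, or is a final row of size one. The results thus contribute at most $2\omega$, and the scheme has cost at most $3\omega$.

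In Gaussian elimination, form each row of the triangular factor in one step, from its initial row and the pivot rows added to it. Every element of $S_\nu$ is a position of that row which is nonzero at some time. Back substitution takes one more step per row, within the same positions. Hence the cost is at most twice the number of such positions. □

The first assertion also covers complementary pivoting methods in tableau form. Since $z>0$, their final basis consists of all the variables $z_v$, so their row operations reduce $\tilde A$ as stated.

## 4 Algorithm Attaining the Lower Bound

We now treat an arbitrary $\mathrm{LCP}(A,b)$ with nonzero diagonals. We begin with Kakimura's preprocessing [7, Section 3.1 and Theorem 4.1], which uses only the signs and takes $\mathrm O(\gamma)$ time. It may find that no problem in the qualitative class has a solution. Otherwise it returns sets $V'\subseteq U'\subseteq N$ with the following properties.

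- The *residual matrix* $M'=(A'\ b')$, with rows $U'$ and columns $V'\cup\{g\}$, is row-mixed or has no rows.
- The rows of $M$ outside $U'$ are nonnegative on $V'\cup\{g\}$.
- Throughout the qualitative class, $(Az+b,z)$ is a solution exactly when $z$ vanishes outside $V'$ and $z'=z[V']$ satisfies $z'\ge0$, $w'=A'z'+b'\ge0$, and $w'_vz'_v=0$ for $v\in V'$.

**Lemma 4.1.** *If $U'\neq\emptyset$, then $\mathrm{LCP}(A,b)$ is sign-solvable if and only if $U'=V'$ and $D(M')$ satisfies* (R1) *and* (R2).

*Proof.* The signs of $w$ outside $U'$ are determined by those of $z'$. If $U'=V'$, the problem is therefore sign-solvable exactly when $\mathrm{LCP}(A',b')$ is. Lemma 2.1 and Theorem 2.2 then apply.

Suppose that $v\in U'\setminus V'$. Since $M'$ is row-mixed, some choice of magnitudes gives $A'\mathbf 1+b'=0$, and hence a solution with $z'>0$ and $w'=0$. Now choose magnitudes for which the principal submatrix on $V'$ is strictly diagonally dominant. The rows $V'$ of $A'z'+b'=0$ determine $z'$. If this vector is positive and also satisfies row $v$, change the magnitude of one nonzero entry of $M'$ in that row. The resulting problem has no solution with $z'>0$ and $w'=0$. Thus the LCP is not sign-solvable. □

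The *dominator tree* of $D(M')$ is the tree with root $g$ in which the ancestors of a vertex are its dominators. Let $d(v)$ be the parent of $v$ in this tree.

To solve $A'z'+b'=0$, we put $z_g=1$ and merge the variables one row at a time, in the spirit of Klee's recursive description of S-matrices [8]. We keep a set-union forest on $V'\cup\{g\}$. Each nonroot $x$ has a pointer $\pi(x)$ and a number $c_x>0$, which represent the equation $z_x=c_xz_{\pi(x)}$. At a root we put $c_x=1$. The operation $\mathrm{Find}(x)$ redirects all pointers on the path from $x$ to its root so that they point to the root, and multiplies the numbers accordingly.

**Algorithm:** Testing and solving an LCP with nonzero diagonals.

**Input:** $\mathrm{LCP}(A,b)$ with nonzero diagonals.

**Output:** Whether it is sign-solvable and, if so, a solution or a report that none exists.

**Step 1:** Run the preprocessing. If it finds that there is no solution, report this and "sign-solvable", and stop. If $U'=\emptyset$, report "sign-solvable" and return $(b,0)$.

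**Step 2:** Check that $U'=V'$. Check (R1) by a topological sort along the forward arcs. Compute the dominator tree and check (R2). If a check fails, report "not sign-solvable" and stop. Otherwise report "sign-solvable".

**Step 3:** Negate rows of $M'$ to make its diagonal positive, and start with singleton trees. Visit the vertices $v\in V'$ in postorder of the dominator tree, taking children in the topological order of Step 2. For each $v$, do the following.

- **3-1:** Apply $\mathrm{Find}(x)$ to every $x$ with $m'_{vx}\neq0$, and to $d(v)$. Let $y$ and $y'$ be the roots for $v$ and $d(v)$.
- **3-2:** Compute $P=\sum_{x:\,m'_{vx}>0}m'_{vx}c_x$ and $P'=\sum_{x:\,m'_{vx}<0}|m'_{vx}|c_x$.
- **3-3:** Attach the root of the smaller of the two trees to the other root, recording the equation $Pz_y=P'z_{y'}$.

**Step 4:** Apply $\mathrm{Find}$ to all vertices. Put $z_v=c_v/c_g$ for $v\in V'$ and $z_v=0$ otherwise. Return $(Az+b,z)$.

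**Theorem 4.2.** *Let $\mathrm{LCP}(A,b)$ have nonzero diagonals, order $n$, and $\gamma$ nonzero coefficients. The algorithm decides sign-solvability in $\mathrm O(\gamma)$ time. If the problem is sign-solvable and has a solution, the algorithm computes one in $\mathrm O(\gamma\,\alpha(\gamma,n))$ time. Steps 3 and 4 form an elimination scheme for $A'$ of cost $\mathrm O(\gamma\,\alpha(\gamma,n))$.*

*Proof.* The decision is correct by Lemma 4.1. The dominator tree can be computed in linear time [1]. Its preorder and postorder numbers answer each domination query in constant time. Thus Steps 1 and 2 take $\mathrm O(\gamma)$ time. (Step 2 is a reducibility test with a prescribed partition of the arcs; compare [9].)

In Step 3, the trees of the set-union forest have the same vertex sets as the components formed by the edges $\{x,d(x)\}$ with $x$ already visited. When $v$ is visited, its component is its whole subtree in the dominator tree. By (R2), this component contains the columns of all positive entries of row $v$. It does not contain $d(v)$.

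A negative entry of row $v$ corresponds to a forward arc $(u,v)$. Since $d(v)$ dominates $v$, it dominates $u$. Either $u=d(v)$, or some child $x$ of $d(v)$ dominates $u$. In the latter case a forward path from $g$ to $u$ passes through $x$, so $x$ strictly precedes $v$ in the topological order. Then $x$ and all its descendants have been visited. In both cases $u$ lies in the component of $d(v)$.

Substituting the stored equations into row $v$ therefore gives $Pz_y=P'z_{y'}$ with $P,P'>0$. After Step 3 there is a single tree, so Step 4 yields the solution of $A'z'+b'=0$, which exists and is unique by Theorem 2.2. It is positive and hence gives a solution of the LCP.

There are $\mathrm O(\gamma)$ finds and at most $n$ unions. With union by size and path compression, they take $\mathrm O(\gamma\,\alpha(\gamma,n))$ time [10]. Each pointer change is an elimination step with at most three variables, and so is the computation of each $z_v$ in Step 4. The substitution into row $v$ is one step, whose variables are those of the row and the two roots. This gives the bound on the cost. □

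Theorems 3.1 and 4.2 together determine the worst case for $4n\le\gamma\le n^2$. A sign-solvable LCP with nonzero diagonals can be recognized, and the signs of a solution found, in linear time. Obtaining the values by an elimination scheme costs $\Theta(\gamma\,\alpha(\gamma,n))$.
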